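# Higher-degree Stochastic Dominance and Market Equilibrium without a Representative Investor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Dominance (SD) test of market portfolio efficiency tests equilibrium only if there is a representative investor. We determine what equilibrium implies without one. The model has one period, common beliefs, no trading frictions and no labor income. Investors have risk preferences of degree $N$, $2\le N\le\infty$, and may trade zero-net-supply securities that the analyst does not observe. For finitely many arbitrage-free scenarios, we construct a statistic $\theta_N$ such that equilibrium requires $\theta_N\ge0$ and exists if $\theta_N>0$. For generic incomplete sets of test assets, this decides all market weights outside a null set. Finite convex programs approximate the statistic with an explicit error bound. If every portfolio is unbounded below and returns have $N-1$ moments (all exponential moments for $N=\infty$), any market with a positive risk premium is an equilibrium with two investors and one additional security, whatever its pricing errors. For power tails of index $\nu\in(1,N-1)$, by contrast, large samples reject a market with a sufficiently low relative premium with high probability.

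**Keywords:** Stochastic Dominance, Market Portfolio Efficiency, Aggregation, Incomplete Markets, Convex Programming.

## 1 Introduction

A portfolio is efficient by $N$th degree Stochastic Dominance (NSD) if it is optimal for some utility function whose first $N$ derivatives alternate in sign. Operational tests have been developed by [Post03], [Kuos04], [PK13] and [FP17]. The last study gives exact systems up to degree five and rejects the efficiency of a stock market index in several standard data sets.

The economic interest of such a rejection lies in what it says about equilibrium. Equilibrium makes the market a sum of efficient portfolios. In a complete market, this sum is optimal for a risk-averse representative investor ([Con82]). In an incomplete market, [DR82] show that the efficient set need not be convex, so that the market can be inefficient although every investor optimizes; see also [Liz12]. Their result leaves open which joint distributions of the market and the test assets are compatible with equilibrium.

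We study this question for every degree $N\ge2$. The analyst observes the true market return and some test assets, but investors may also trade contracts among themselves. We obtain three results.

Theorem 1 applies to a finite, arbitrage-free table of returns. It gives a condition that is necessary for equilibrium and, with strict inequality, sufficient. The condition asks whether the market can be divided into simple claims whose holders together value them at no less than the market price. It implies a lower bound on the market premium that can be computed by Linear Programming (LP).

Theorem 2 concerns returns for which every portfolio is unbounded below, with $N-1$ finite moments, or all exponential moments if $N=\infty$. Unless all premia vanish, equilibrium then implies only that the market premium is positive. For example, with jointly normal returns, the Capital Asset Pricing Model holds if no other securities exist, and also if the market is complete ([Rub76]). With one suitably chosen derivative, all pricing errors become possible.

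Theorem 3 shows that the moment threshold is sharp, also for samples. If the tails have a power index $\nu\in(1,N-1)$, large samples continue to bound the market premium away from zero when other assets earn a premium. [FP17] find that degrees of five and higher add little to efficiency tests. For equilibrium tests, the degree can determine whether any restriction beyond a sign remains.

The closest precedent for Theorem 2 is [CD96], who rationalize a broad class of price processes using uninsurable labor income. The idea of concentrating losses on a few individuals goes back to [Man86]. Our investors have no such income and choose every risk that they bear. [DS91] show that an option can change the price of its underlying stock. [BM96] and [Kub03] study the testable content of equilibrium using data on prices and endowments. We are not aware of an earlier characterization in terms of the return distribution alone, even for $N=2$.

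The proofs are collected in Appendix A. Appendix B states the convex programs.

## 2 Preliminaries

There are a riskless asset and $M$ test assets with excess returns $z=(z^1,\dots,z^M)$. The excess return of the market is $x=w'z$, with $w\in\mathbb R^M$. We write $t_+:=\max\{t,0\}$.

We describe preferences by marginal utility. Let $\mathcal F_N$ consist of the functions $f>0$ of class $\mathcal C^{N-1}$ on an interval $(\underline y,\infty)$, $\underline y\ge-\infty$, with

$$(-1)^nf^{(n)}\ge0,\qquad n=1,\dots,N-1. \tag{1}$$

For $N=\infty$, (1) holds for all $n$. These are the sign restrictions of [FP17]. We take the domain to be unbounded above, because unobserved payoffs need not lie in the observed range. Exponential and power utility are permissible for every $N$.

For $3\le N<\infty$, put $k:=N-2$ and $\psi_N(t):=t^{1/k}$. Put $\psi_\infty:=\log$. Then

$$\psi_N\circ f\ \text{ is convex for all } f\in\mathcal F_N,\quad N\ge3. \tag{2}$$

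Indeed, by [Wil56], $f(y)=c+\int(t-y)_+^k\,\mu(dt)$ with $c\ge0$ and $\mu\ge0$. Thus $f^{1/k}$ is an $L^k$ norm of non-negative convex functions. For $N=\infty$, use $k(f^{1/k}-1)\to\log f$.

**Definition 1 (Supportable market).** The market $x$ is *NSD supportable* if some probability space carries $z$, with its given distribution, and integrable payoffs $y_1,\dots,y_I$ such that, for some $f_1,\dots,f_I\in\mathcal F_N$,

$$\sum_iy_i=x,\qquad \mathbb E[f_i(y_i)]=1,\qquad \mathbb E[f_i(y_i)z]=0,\qquad \mathbb E[f_i(y_i)y_j]=0\quad\forall i,j. \tag{3}$$

Each $y_i$ must take values in the domain of $f_i$, and the expectations must converge absolutely.

To interpret (3), endow each investor with cash and a share $1/I$ of the market. Add the securities $y_j-x/I$, $j<I$, at price zero and in zero net supply. The first equation clears the markets. The others normalize marginal utility and give the first-order conditions, which imply optimality by concavity. Conversely, any equilibrium that obeys the first-order conditions yields (3), whichever further securities are traded. Apart from the domain of utility, the case $I=1$ is the hypothesis tested in [FP17, Section 9].

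In Sections 3 to 5, there are $R$ scenarios with probabilities $p_r>0$, ordered so that $x_1\le\dots\le x_R$. We regard the scenario as a random variable on the space of Definition 1 and write $\mathbb E_r$ for expectation given scenario $r$. The pricing kernels form the polytope

$$\mathcal M:=\{m\in\mathbb R_+^R:\ \mathbb E[m]=1,\ \mathbb E[mz]=0\}.$$

In those sections, we assume that the test assets are linearly independent and free of arbitrage, so that $\mathcal M$ contains a strictly positive vector $m^+$.

## 3 Individual analysis

Investors generally use different elements of $\mathcal M$, so their first-order conditions cannot simply be added. We look for linear inequalities that every investor's payoff obeys.

Let $g_N(s):=1-s^{1/k}$ and $g_\infty(s):=-\log s$. Define

$$\mathcal T_2:=\{(s,a,v):\ 0\le v\le s\le1,\ a=1-s+v\},$$

$$\mathcal T_N:=\{(s,a,v):\ 0<s\le1,\ a\ge g_N(s),\ 0\le v\le s\,g_N(s)\},\qquad N\ge3.$$

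These sets are convex, since $g_N(s)$ is convex and $s\,g_N(s)$ is concave.

**Definition 2 (Tranche).** A *tranche* of degree $N$ with threshold $\lambda>0$ consists of vectors $s,a,v\in\mathbb R^R$ such that $(s_r,a_r,v_r)\in\mathcal T_N$ for all $r$, and $\lambda s\le m$ for some $m\in\mathcal M$. Its *payoff* is $a$ and its *value* is $\lambda\mathbb E[v]$.

For $N\ge3$, think of a holder with marginal utility $\lambda(1-a)_+^k$, or $\lambda e^{-a}$, at payoffs $a\ge0$, and extremely high marginal utility just below zero. The vector $\lambda s$ is her marginal utility in ordinary states. The remainder $m-\lambda s$ comes from rare states in which she falls just below zero.

**Definition 3 (Benchmark kernels).** Let $\mathcal Q_N$ be the set of $q\in\mathbb R^R_+$ with $\mathbb E[q]=1$ and

$$\lambda\mathbb E[v]\le\mathbb E[qa]\quad\text{for every tranche of degree }N. \tag{4}$$

The set $\mathcal Q_N$ is compact and convex. It depends on the test assets but not on the market weights. Its elements need not price the test assets.

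**Lemma 1 (Individual necessary conditions).** Let $f:[0,\infty)\to(0,\infty)$ be continuous and non-increasing, with $\psi_N\circ f$ convex if $N\ge3$. Let $a\ge0$ be an integrable random variable with $\mathbb E_r[f(a)]\le m_r$ for all $r$ and some $m\in\mathcal M$. Then $\mathbb E[f(a)a]\le\mathbb E[qa]$ for all $q\in\mathcal Q_N$.

**Lemma 2 (Structure of the benchmarks).** We have $1\in\mathcal Q_2\subseteq\mathcal Q_3\subseteq\dots\subseteq\mathcal Q_\infty$. For $N=2$ and a given threshold $\lambda$, condition (4) is equivalent to

$$\mathbb E\big[(q-\lambda)_+\min\{1,m/\lambda\}\big]\le\mathbb E[(m-\lambda)_+]\qquad\forall m\in\mathcal M. \tag{5}$$

## 4 Aggregate analysis

Our statistic is the lowest benchmark valuation of the market:

$$\theta_N(x):=\min_{q\in\mathcal Q_N}\mathbb E[qx].$$

By Lemma 2, $\mathbb E[x]\ge\theta_2(x)\ge\theta_3(x)\ge\dots\ge\theta_\infty(x)$. The statistic is also the largest surplus obtainable by dividing the market into cash and tranches.

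**Lemma 3 (Duality).** The statistic $\theta_N(x)$ equals the supremum of

$$b+\sum_i\tau_i\lambda_i\mathbb E[v_i]\qquad\text{subject to}\qquad b+\sum_i\tau_ia_i\le x, \tag{6}$$

over $b\in\mathbb R$ and finite families of tranches of degree $N$ with weights $\tau_i>0$.

In (6), each holder values only her own claim. Equilibrium also requires that all investors agree on the prices of all claims. The next lemma shows that this agreement can be arranged whenever the surplus is positive.

**Lemma 4 (Aggregate sufficient conditions).** On a finite probability space that refines the scenarios, let $a_1,\dots,a_I\ge0$ obey $b+\sum_ia_i=x$, with $I\ge2$. Let $f_i^0:\mathbb R\to[0,\infty)$ be smooth and obey (1). Suppose that, for some $m_i\in\mathcal M$,

$$\mathbb E_r[f_i^0(a_i)]<m_{i,r}\quad\forall i,r,\qquad\qquad b+\sum_i\mathbb E[f_i^0(a_i)a_i]>0.$$

Then $x$ is NSD supportable, with $I$ investors and finitely many states.

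## 5 Equilibrium conditions

**Theorem 1 (NSD equilibrium).** Consider finitely many scenarios and linearly independent, arbitrage-free test assets. Let $2\le N\le\infty$.

(i) If $x$ is NSD supportable, then $\theta_N(x)\ge0$.

(ii) If $\theta_N(x)>0$, then $x$ is NSD supportable, with finitely many states and with utility functions that are smooth on the whole real line.

The remaining case $\theta_N(x)=0$ is negligible under a mild condition.

**Proposition 1 (Generic exactness).** Suppose that $\mathbb E[z]\ne0$ and that $\operatorname{span}\{1,z^1,\dots,z^M\}$ contains no indicator of a non-empty proper set of scenarios. Then $\{w:\theta_N(w'z)>0\}$ is a non-empty open convex cone with boundary $\{w:\theta_N(w'z)=0\}$. In particular, Theorem 1 decides supportability for Lebesgue-almost all $w$.

The hypotheses hold for almost every return table with $R>M+1$.

For computation, let $\theta_N^\varepsilon$ be the supremum in (6) when the thresholds are restricted to

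$$\Lambda:=\{j\varepsilon:\ j=1,\dots,\lceil1/(\varepsilon p_{\min})\rceil\},\qquad p_{\min}:=\min_rp_r.$$

This is the value of a finite convex program; see Appendix B. Put $\eta:=\min_{m\in\mathcal M}\mathbb E[(1-m)_+]$, which is positive if $\mathbb E[z]\neq0$.

**Proposition 2 (Finite approximation).** If $\mathbb E[z]\ne0$ and $t:=2\varepsilon/(\eta p_{\min})\le1$, then

$$\theta_N^\varepsilon(x)\le\theta_N(x)\le(1-t)\,\theta_N^\varepsilon(x)+t\,\mathbb E[x].$$

A simpler necessary condition requires no grid. Let $F_r:=p_1+\dots+p_r$, and define the LP value

$$L(\alpha):=\min_{m\in\mathcal M,\ \lambda\in\mathbb R}\big\{\lambda\alpha+\mathbb E[(m-\lambda)_+]\big\},\qquad 0\le\alpha\le1.$$

**Corollary 1 (Premium bound).** If $x$ is NSD supportable for some $N\ge2$, then

$$\mathbb E[x]\ge\sum_{r=1}^{R-1}\big(L(F_r)-F_r\big)(x_{r+1}-x_r). \tag{7}$$

When $\mathcal M$ is a singleton, (7) says that the market costs no more than its distributional price in the sense of [Dyb88]. In general, $L$ describes the greatest lower bound of $\mathcal M$ in the convex order. Markets in which a pricing kernel attains such a bound are studied by [KS06]. The corollary does not require attainment.

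## 6 Unbounded returns and large samples

We now allow a general distribution for $z$.

**Theorem 2 (Arbitrary pricing errors).** Let $2\le N\le\infty$. Suppose that:

(a) $\mathbb E\|z\|^{N-1}<\infty$ or, if $N=\infty$, $\mathbb E[e^{t\|z\|}]<\infty$ for all $t$;

(b) $c'z$ is unbounded below for every $c\ne0$;

(c) $\mathbb E[z]\ne0$.

Then $x$ is NSD supportable if and only if $\mathbb E[x]>0$. In that case:

(i) Two investors and one additional security suffice. If the distribution of $z$ has no atoms, the security can be a function of $z$.

(ii) Almost surely, $x$ is NSD supportable under the empirical distribution of the first $R$ independent draws of $z$, for all large $R$.

The theorem covers every non-degenerate normal distribution with $\mathbb E[x]>0$, for $N=\infty$. One investor then has exponential utility and the other has linear-plus-exponential utility. The market may even be dominated in the first degree by a test asset.

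For heavier tails, the worst scenario yields a restriction that survives in large samples.

**Proposition 3 (Worst-scenario bound).** Consider finitely many scenarios, with $x_1=\min_rx_r$, and let $3\le N<\infty$. Let $e=c'z$ have mean $\mu>0$. Choose $T\ge0$ with $\mathbb E[(|e|-T)_+]\le\mu/2$, and put $\zeta:=|e|+T$. Let $D\ge\max_r\zeta_r$ and $K>1$ obey

$$\mathbb E\Big[\zeta\big((1+K^{1/k}\zeta/D)^k-1\big)\Big]\le\mu/4. \tag{8}$$

If $x$ is NSD supportable, then

$$\mathbb E[x]\ge\kappa\,(\mathbb E[x]-x_1),\qquad\kappa:=\min\{\mu/(4D),\ p_1(K-1)\}.$$

**Theorem 3 (Heavy tails).** Fix $3\le N<\infty$, $1<\nu<N-1$, $C>1$ and $\varepsilon>0$. There is a $\gamma>0$ with the following property. Suppose that

$$\mathbb P[\|z\|>t]\le Ct^{-\nu}\ \ (t>0),\qquad\mathbb P[x<-t]\ge t^{-\nu}/C\ \ (t\ge C),$$

and that $\|\mathbb E[z]\|\ge1/C$ and $\mathbb E[x]<\gamma$. Then the probability that $x$ is NSD supportable under the empirical distribution of $R$ independent draws has limit superior at most $\varepsilon$.

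For non-degenerate multivariate Student returns with $\nu>1$ degrees of freedom, Theorem 2 applies if $N<\nu+1$ and Theorem 3 applies if $N>\nu+1$. Tail indices near three have been reported for stock indices ([GPAMS99]). In a Student model with that index, degrees two and three fall in the first regime, and degrees five and higher fall in the second.

## 7 Illustration ($N=2$)

Consider the market $x=z^1$ and one other asset, with excess returns in percent:

| $r$ | $p_r$ | $x_r$ | $z_r^2$ | $p_r\tilde m_r$ |
|---|---|---|---|---|
| 1 | 0.010 | −40 | 1 | 0.0160 |
| 2 | 0.245 | −4 | −3 | 0.3800 |
| 3 | 0.245 | −4 | 7 | 0.1464 |
| 4 | 0.010 | 0 | −39 | 0 |
| 5 | 0.245 | 6 | −3 | 0.3104 |
| 6 | 0.245 | 6 | 7 | 0.1472 |

The second asset is distributed as $x+1$. It dominates the market in the first degree, so the market is inefficient for every $N$.

The means are $0.58$ and $1.58$. Add mass $0.0145$ to scenario 1 and $1.5945/39$ to scenario 4, and normalize. The result is a pricing measure whose kernel obeys $m\ge0.94$. A second kernel $\tilde m$ is given in the last column. Its largest value is $\tilde m_1=1.6$.

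These kernels yield two tranches:

- Take $\lambda=0.94$, $s=1$ and $a=v=(0,0,0,0.4,1,1)$. The value is $0.46436$.
- Take $\lambda=1.6$ and $s=\tilde m/1.6$, with $v_1=0$ and $v_r=s_r$ otherwise. The payoff is $(0,1,1,1,1,1)$ and the value is $0.984$.

Ten units of the first and 36 units of the second pay $x+40$. Hence

$$\theta_2(x)\ge-40+4.6436+35.424>0.$$

The dominated market is therefore an equilibrium of risk-averse investors.

Now delete scenarios 1 and 4, and make the others equally likely. Every pricing measure assigns $0.7$ to the event $z^2=-3$, so $L(1/2)\ge0.7$. Corollary 1 requires a market premium of at least $0.2\times10=2$, whereas the premium is $1$. No choice of risk-averse investors and additional securities supports this second market.

## 8 Discussion

A rejection of NSD efficiency, such as those in [FP17], rejects a representative investor of degree $N$. In our model, Theorem 1 identifies what is needed to reject equilibrium itself. We have not computed $\theta_N$ for their data. Theorem 2 does not settle that case, because condition (b) excludes returns that are bounded below.

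The necessary conditions are robust. Their proofs use only that each investor prices the test assets and her own payoff. They therefore remain valid if access to the other securities is segmented. If further preference restrictions confine the conditional kernels $\mathbb E_r[f_i(y_i)]$ to a compact subset of $\mathcal M$, Theorem 1(i) and Corollary 1 hold with that subset in place of $\mathcal M$.

The sufficient conditions use rare states with very high marginal utility and large transfers. The sign restrictions (1) do not exclude such economies, even for $N=\infty$. A stronger test must therefore rely on further assumptions, such as bounds on risk aversion or on the size of private contracts. We do not characterize equilibrium under such bounds, or when the list of traded securities is known to be exhaustive.

## Appendix A: Formal proofs

**Proof of Lemma 1.** Suppose that $(S,A,V)$ is an integrable random vector in $\mathcal T_N$ with $\lambda S\le f(a)$. By convexity, its conditional expectations form a tranche. Hence

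$$\lambda\mathbb E[V]\le\mathbb E[qA]. \tag{9}$$

Let $N=2$. For $t\ge0$, take $\lambda=f(t)$, $S=\min\{1,f(a)/\lambda\}$, $A=\mathbb I(a>t)$ and $V=SA$. Then $A=1-S+V$ and $\lambda V=f(a)A$. Integrating (9) over $t$ proves the claim.

Let $N\ge3$, and suppose first that $f$ is strictly decreasing. The inverse of $\psi_N\circ f$ is convex and decreasing, and it vanishes at $\psi_N(f(0))$. Extend it by zero to the right of that point. Representing it by its second derivative gives a measure $\mu\ge0$ on $(0,f(0)]$ with

$$a=\int\big(\psi_N(\lambda)-\psi_N(f(a))\big)_+\,\mu(d\lambda).$$

Take $S=\min\{1,f(a)/\lambda\}$, $A=g_N(S)$ and $V=SA$. The integrand equals $c_\lambda A$, where $c_\lambda=\lambda^{1/k}$, or $c_\lambda=1$ if $N=\infty$. Again $\lambda V=f(a)A$. By Tonelli's theorem, $A$ is integrable for $\mu$-almost all $\lambda$. Integrating (9) against $c_\lambda\,\mu(d\lambda)$ proves the claim.

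If $f$ is not strictly decreasing, convexity makes it eventually equal to a positive constant. For small $\varepsilon>0$, define $f_\varepsilon>0$ by

$$\psi_N(f_\varepsilon(t))=\psi_N(f(t))-\varepsilon(1-e^{-t}).$$

The previous case applies to $f_\varepsilon$, and $f_\varepsilon\uparrow f$ as $\varepsilon\downarrow0$. □

**Proof of Lemma 2.** For $N=2$, (4) reads $\mathbb E[(\lambda-q)v+qs]\le1$. The left side is largest for $v=s\,\mathbb I(q<\lambda)$ and $s=\min\{1,m/\lambda\}$. It then equals $\mathbb E[\lambda s+(q-\lambda)_+s]$. Since $1-\mathbb E[\lambda s]=\mathbb E[(m-\lambda)_+]$, we obtain (5). For $q=1$, the left side is $\max\{1,\lambda\}\mathbb E[s]\le1$.

Next, let $N<N'$ and $q\in\mathcal Q_N$. Take a tranche of degree $N'$. We may assume that $a=g_{N'}(s)$ and $v=sa$. Put $f(t):=\lambda\max\{\varphi(t),\min_rs_r\}$, where $\varphi(t)=(1-t)_+^{N'-2}$, or $\varphi(t)=e^{-t}$ if $N'=\infty$. Then $f(a)=\lambda s$, and $f$ meets the conditions of Lemma 1 for degree $N$. That lemma gives (4). □

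**Proof of Lemma 3.** Let $\mathcal K$ be the convex cone generated by the pairs $(a,\lambda\mathbb E[v])$ of all tranches. Let $\Delta:=\{q\ge0:\mathbb E[q]=1\}$. For $(a,V)\in\mathcal K$, the best $b$ in (6) is $\min_{q\in\Delta}\mathbb E[q(x-a)]$. The function $\mathbb E[q(x-a)]+V$ is affine in each of $q$ and $(a,V)$, and $\Delta$ is compact and convex. By the minimax theorem ([Sion58]), the supremum in (6) is

$$\min_{q\in\Delta}\ \sup_{(a,V)\in\mathcal K}\big\{\mathbb E[qx]+V-\mathbb E[qa]\big\}.$$

The inner supremum equals $\mathbb E[qx]$ if $q\in\mathcal Q_N$, and $+\infty$ otherwise. □

Both existence proofs use the following observation.

**Mixing principle.** Consider finitely many equations, each setting the expectation of a fixed function of returns and payoffs equal to zero. Suppose that every pattern of strict signs of the left sides is attained by some joint distribution with the given marginal for $z$. Then a finite mixture of these distributions solves the equations.

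To see this, take one vector of left sides from each open orthant. If their convex hull missed the origin, some $c\ne0$ would have a positive inner product with all of them. This fails for an orthant whose signs are opposite to those of $c$.

**Proof of Lemma 4.** *Step 1: the equations.* Put $V_i:=\mathbb E[f_i^0(a_i)a_i]$, and choose prices $\pi_i<V_i$ with $b+\sum_i\pi_i=0$. Let $i^+$ denote the cyclic successor of $i$. We seek $f_i\in\mathcal F_N$ and payoffs with $\sum_jY_j=x-b$ such that, for all $i$,

$$\mathbb E[f_i(Y_i)]-1=0,\qquad\mathbb E[f_i(Y_i)z]=0,\qquad\mathbb E[f_i(Y_i)Y_j]-\pi_j=0\quad(j\ne i^+). \tag{10}$$

Since $\mathbb E[f_i(Y_i)(x-b)]=-b=\sum_j\pi_j$, the last equation then also holds for $j=i^+$. The payoffs $y_i=Y_i-\pi_i$ and the translated functions $f_i(\cdot+\pi_i)$ obey (3). By the mixing principle, it suffices to attain all sign patterns in (10) with one set of functions $f_i$.

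*Step 2: the allocations.* The vectors $1,z^1,\dots,z^M$ are linearly independent. For each pattern, we can therefore choose $m_i'$ near $m_i$ such that $\mathbb E[m_i']-1$ and $\mathbb E[m_i'z]$ have the prescribed signs, while

$$h_{i,r}:=m'_{i,r}-\mathbb E_r[f_i^0(a_i)]>0,\qquad\mathbb E[h_i]\le2.$$

Fix $\delta>0$ with $4\delta<\min_i(V_i-\pi_i)$. Fix $H\ge1$ with

$$H>\mathbb E[f_i^0(a_i)a_j]+2(x_R-b+2\delta)+|\pi_j|\qquad\forall i,j.$$

For a large number $t_1$, put $t_{i+1}:=t_i^3$. We add two kinds of allocation for each investor $i$.

In her *floor allocation* in scenario $r$, she receives $-2\delta$, investor $i^+$ receives $x_r-b+2\delta>0$, and all others receive zero.

Her *bet allocation* occurs in scenario 1. Each investor $j\notin\{i,i^+\}$ receives $\pm Ht_i^2$, with the sign prescribed for $\mathbb E[f_i(Y_i)Y_j]-\pi_j$. She herself receives $-Ht_i^2$ if the sign prescribed for $j=i$ is negative, and $-2t_i$ otherwise. Investor $i^+$ receives the remainder. Denote these payoffs by $B_{ij}$. For large $t_1$, we have $B_{ii}\le-2t_i$ and $|B_{ij}|<t_{i+1}$.

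*Step 3: utilities and probabilities.* For $n\ge1$, define

$$f_i(y):=f_i^0(y)+e^{-n(y+\delta)}+e^{-n^{i+1}(y+t_i)}.$$

These functions belong to $\mathcal F_N$ and do not depend on the pattern. Given scenario $r$, use the floor allocation of $i$ with probability $h_{i,r}/f_i(-2\delta)$. Given scenario 1, use her bet allocation with probability $1/(p_1t_i^2f_i(B_{ii}))$. Otherwise, use the original allocation $(a_j)$ with its conditional distribution. All added probabilities tend to zero as $n\to\infty$.

*Step 4: the limit.* On $[0,\infty)$, $f_i\to f_i^0$. In the floor allocation of $i$, all others have non-negative payoffs, so this allocation has a vanishing effect on their expectations.

In the bet allocation of $i$, we have $f_i(B_{ii})\ge\exp(n^{i+1}t_i)$. For $j\ne i$, we have $f_j(B_{ij})\le\exp(O(n^i))$. This is immediate for $j<i$, and for $j>i$ it follows from $B_{ij}+t_j>0$. This allocation therefore also has a vanishing effect on the expectations of the others.

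Writing $z_1$ for the returns in scenario 1, and $G_{ij}$ for the payoff of $j$ in the floor allocation of $i$, we obtain

$$\mathbb E[f_i(Y_i)(1,z)]\to\mathbb E[m_i'(1,z)]+t_i^{-2}(1,z_1),$$

$$\mathbb E[f_i(Y_i)Y_j]\to\mathbb E[f_i^0(a_i)a_j]+\mathbb E[h_iG_{ij}]+t_i^{-2}B_{ij}.$$

For large $t_1$, the first limit gives the prescribed signs. The second does so when $B_{ij}=\pm Ht_i^2$, by the choice of $H$. In the remaining case, $j=i$ and the limit is at least $V_i-4\delta-2/t_i>\pi_i$. There are finitely many patterns, so one large $t_1$, and then one large $n$, work for all of them. □

**Proof of Theorem 1.** (i) Fix $q\in\mathcal Q_N$ and an investor $(f,y)$. By (3), $m_r:=\mathbb E_r[f(y)]$ defines an element of $\mathcal M$. For $b$ in the domain of $f$, apply Lemma 1 to $a=(y-b)_+$ and $f(b+\cdot)$, using (2). Here $f(b+a)\le f(y)$ and $f(b+a)a=f(y)a$. Adding $b$ to both sides gives

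$$\mathbb E[f(y)\max\{y,b\}]\le\mathbb E[q\max\{y,b\}].$$

Letting $b\downarrow\underline y$ yields $0=\mathbb E[f(y)y]\le\mathbb E[qy]$. Summing over investors gives $\mathbb E[qx]\ge0$.

(ii) Lemma 3 provides a feasible family in (6) with a positive objective. We assign holders to each tranche, of weight $\tau$.

For $N\ge3$, we may assume that $a=g_N(s)$ and $v=sa$. One investor holds $\tau a$ and has $f^0(y)=\lambda(1-y/\tau)_+^k$, or $f^0(y)=\lambda e^{-y/\tau}$ if $N=\infty$. Then $f^0(\tau a)=\lambda s\le m$, and her valuation $\mathbb E[f^0(\tau a)\tau a]$ equals $\tau\lambda\mathbb E[v]$.

For $N=2$, use $n$ investors. Their common $f^0$ is smooth and non-increasing, equals $\lambda$ up to $\tau/n$, and vanishes from $\tau(n+1)/n^2$ onward. In scenario $r$, assign payoffs by a uniformly random permutation: $n-\lfloor ns_r\rfloor$ investors receive $\tau(n+1)/n^2$, another $\lfloor nv_r\rfloor$ receive $\tau/n$, and the rest receive zero. Each has conditional expected marginal utility $\lambda\lfloor ns_r\rfloor/n\le m_r$. As $n\to\infty$, their total payoff tends to $\tau a$ and their total valuation to $\tau\lambda\mathbb E[v]$. For large $n$, a slight reduction of $b$ restores feasibility and keeps the objective positive.

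In both cases, add two investors with $f^0=0$ who share the non-negative remainder of $x-b$. Replace each pair $(f^0,m)$ by $((1-\varepsilon)f^0,(1-\varepsilon)m+\varepsilon m^+)$, which makes the kernel inequalities strict. For $3\le N<\infty$, convolve $f^0$ with a smooth density of small support, which preserves (1). If these changes are small enough, Lemma 4 applies. □

**Proof of Proposition 1.** We first show that $\mathcal Q_\infty\cap\mathcal M$ is empty. Suppose that it contains $q$. With $y=\lambda s$, (4) gives

$$\mathbb E[(y-q)\log(\lambda/y)]\le0\quad\text{whenever }0<y\le\min\{\lambda,m\},\ m\in\mathcal M. \tag{11}$$

Take $\lambda=\min_rm_r^+$ and $y=\lambda$, except that $y_r=\lambda/2$ for one $r$. This gives $q_r\ge\lambda/2$, so $q>0$. Moreover, $q$ is not constant, because $\mathbb E[z]\ne0$.

Let $G$ be the set of scenarios on which $q$ takes its minimum $q_{\min}$. Choose $\lambda$ strictly between the two smallest values of $q$. By hypothesis, there is a vector $h$ with $\mathbb E[h]=0$, $\mathbb E[hz]=0$ and $\mathbb E[h\mathbb I_G]>0$. For small $t>0$, $m=q+th$ belongs to $\mathcal M$. With $y=\min\{m,\lambda\}$, the left side of (11) equals

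$$t\,\mathbb E[h\mathbb I_G]\log(\lambda/q_{\min})+O(t^2)>0,$$

a contradiction.

The compact convex set $\{\mathbb E[qz]:q\in\mathcal Q_\infty\}$ thus misses the origin. Separation gives a $w$ with $\theta_N(w'z)\ge\theta_\infty(w'z)>0$. The function $w\mapsto\theta_N(w'z)$ is finite, concave and positively homogeneous. Since it is positive somewhere, its zero set is the boundary of the open convex cone on which it is positive. □

**Proof of Proposition 2.** The first inequality is clear. By the proof of Lemma 3, $\theta_N^\varepsilon(x)=\mathbb E[qx]$ for some $q\in\Delta$ that obeys (4) for all $\lambda\in\Lambda$. It suffices to show that $q':=(1-t)q+t$ belongs to $\mathcal Q_N$.

For a tranche with $\lambda\le1/p_{\min}$, rounding $\lambda$ down to $\Lambda\cup\{0\}$ gives $\mathbb E[qa]\ge(\lambda-\varepsilon)\mathbb E[v]$. Hence $q'$ obeys (4) if

$$\mathbb E[a]-\lambda\mathbb E[v]\ge\tfrac12\eta p_{\min}\mathbb E[v]. \tag{12}$$

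*The case $N\ge3$.* Assume that $a=g_N(s)$ and $v=sa$, and put $y=\lambda s$. Condition (4) for $q'$ is equivalent to $\mathbb E[(y-q')(\psi_N(\lambda)-\psi_N(y))]\le0$. For fixed $y$, the left side is non-increasing in $\lambda$, because $\mathbb E[y]\le1$. We may thus take $\lambda=\max_ry_r\le1/p_{\min}$.

The left side of (12) is $\mathbb E[(1-y)a]$, and $\mathbb E[(1-y)_+]\ge\eta$. If $\lambda\le1$, Chebyshev's association inequality gives $\mathbb E[(1-y)a]\ge\eta\mathbb E[a]$. If $\lambda>1$, put $a_*:=g_N(1/\lambda)$. Then

$$\mathbb E[(1-y)a]=\mathbb E[(1-y)_+(a-a_*)_+]+\mathbb E[(y-1)_+(a_*-a)_+]+a_*(1-\mathbb E[y]).$$

The first term is at least $\eta\mathbb E[(a-a_*)_+]$. A scenario with $y_r=\lambda$ shows that the second is at least $p_{\min}(\lambda-1)a_*$. Also, $\eta\le(1-\mathbb E[y])+(\lambda-1)$. The sum is therefore at least $\eta p_{\min}\mathbb E[a]$. Since $v\le a$, (12) follows.

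*The case $N=2$.* The left side of (12) is $\mathbb E[1-s]+(1-\lambda)\mathbb E[v]$. From $\lambda s\le m$, we get $\mathbb E[1-s]\ge\eta-(1-\lambda)_+$. As $\mathbb E[v]\le1$, this proves (12) for $\lambda\le1+\eta/2$.

For larger $\lambda$, we check (5). It is trivial if $\lambda\ge1/p_{\min}$, since then $q'\le\lambda$. Otherwise, round $\lambda$ up to $\lambda'\in\Lambda$. Then $\lambda'-\lambda\le\varepsilon\le t(\lambda-1)$, so that

$$(q'-\lambda)_+\le(1-t)(q-\lambda')_+,\qquad(1-t)\min\{1,m/\lambda\}\le\min\{1,m/\lambda'\}.$$

Thus (5) for $(q,\lambda')$ implies (5) for $(q',\lambda)$. □

**Proof of Corollary 1.** For fixed $m$, the minimum over $\lambda$ in the definition of $L$ is the integral over $[0,\alpha]$ of the decreasing rearrangement of $m$. Hence $L$ is concave and non-decreasing, with $L(0)=0$ and $L(1)=1$. With $F_0:=0$, the vector $q_r:=(L(F_r)-L(F_{r-1}))/p_r$ is non-negative and non-increasing, and has mean one. For all $m\in\mathcal M$,

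$$\mathbb E[(q-\lambda)_+]=\max_{0\le r\le R}\{L(F_r)-\lambda F_r\}\le\mathbb E[(m-\lambda)_+].$$

So (5) holds and $q\in\mathcal Q_2$. Since $\mathcal F_N\subseteq\mathcal F_2$, Theorem 1(i) gives $\mathbb E[qx]\ge0$. Summation by parts yields (7). □

**Proof of Theorem 2.** *Necessity.* By (3), $\mathbb E[y_i]=-\operatorname{Cov}(f_i(y_i),y_i)\ge0$. Equality forces $f_i(y_i)$ to be constant, which contradicts (c). Hence $\mathbb E[x]>0$.

*Sufficiency.* Call a function $h(z)\ge0$ *local* if it is bounded and has bounded support. The set $\{\mathbb E[hz]:h\text{ local},\ \mathbb E[h]=1\}$ is convex. By (b), it lies in no half-space, so it equals $\mathbb R^M$. We can therefore prescribe $\mathbb E[h]>0$ and $\mathbb E[hz]$ freely.

We seek $f_1,f_2\in\mathcal F_N$ and payoffs with $Y_1+Y_2=x$ such that

$$\mathbb E[f_i(Y_i)(1,z)]-(1,0)=0\quad(i=1,2),\qquad\mathbb E[f_1(Y_1)Y_1+f_2(Y_2)Y_2]=0. \tag{13}$$

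Both investors then assign the same price $\pi$ to $Y_1$. The payoffs $Y_1-\pi$ and $Y_2+\pi$, with translated utilities, obey (3). We attain every sign pattern in (13) and apply the mixing principle.

*Investor 1.* For each $\sigma\in\{\pm1\}^{M+1}$, choose $m^\sigma$ such that $m^\sigma-1/4$ is local and $\mathbb E[m^\sigma(1,z)]=(1,0)+\sigma/2$. Put

$$\varphi(t):=K\int_t^\infty(s-t)^{N-2}e^{-s^2}ds\quad(N<\infty),\qquad\varphi(t):=Ke^{-t}\quad(N=\infty),$$

with $K$ so large that $\varphi(0)$ exceeds the supremum of every $m^\sigma$. Then $\varphi\in\mathcal F_N$ decreases strictly to zero, and the functions $t^\sigma:=\varphi^{-1}(m^\sigma)$ are bounded. Fix $\varepsilon>0$ with

$$\mathbb E[x]+\varepsilon\,\mathbb E[(m^\sigma-1)t^\sigma]>0\qquad\forall\sigma. \tag{14}$$

Let $f_1:=\varphi(\cdot/\varepsilon)$. Put $Y^\sigma:=\varepsilon t^\sigma$ if $x\ge-C$, and $Y^\sigma:=x$ otherwise.

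For finite $N$, $\varphi(t)=O(1+|t|^{N-2})$. Condition (a) thus makes $f_1(x)(1+\|z\|)$ integrable for every $N$. As $C\to\infty$, $\mathbb E[f_1(Y^\sigma)(1,z)]$ tends to $(1,0)+\sigma/2$, and

$$\Delta^\sigma:=\mathbb E[f_1(Y^\sigma)Y^\sigma]+\mathbb E[x-Y^\sigma]$$

tends to the left side of (14). Fix $C$ so large that, for all $\sigma$, the first block of (13) has signs $\sigma$ and $\Delta^\sigma>0$. There is a constant $B>0$ with $x-Y^\sigma\ge-B$ for all $\sigma$.

*Investor 2.* For $0<\rho<1$, let $f_2(y):=1-\rho+e^{-n(y+B+1)}$. For each $\sigma'\in\{\pm1\}^{M+1}$, choose a local $h$ with

$$\mathbb E[(1-\rho+h)(1,z)]=(1,0)+\rho\sigma'/2.$$

Then $\mathbb E[h]\in\{\rho/2,3\rho/2\}$. Let $D\ge B+2$. Given $z$, set $(Y_1,Y_2)=(x+D,-D)$ with probability $h/f_2(-D)$. Otherwise, set $(Y_1,Y_2)=(Y^\sigma,x-Y^\sigma)$.

As $n\to\infty$, this probability tends to zero uniformly, so the expectations of investor 1 converge to their previous values. Also, $f_2\to1-\rho$ uniformly on $[-B,\infty)$. The second block of (13) therefore tends to $\rho\sigma'/2$, and the last expression in (13) tends to

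$$\Delta^\sigma-\rho\,\mathbb E[x-Y^\sigma]-D\,\mathbb E[h].$$

Fix $\rho$ so small that this is positive for $D=B+2$ and all $\sigma,\sigma'$. Choose a second value of $D$ that makes it negative for all $\sigma,\sigma'$. Finally, fix a large $n$. All sign patterns are now attained with the same $f_1$ and $f_2$.

*The remaining claims.* In the mixture, $Y_1$ is chosen among finitely many functions of $z$, with probabilities $\rho_l(z)$. By [DWW51], if $z$ has no atoms and the vector functions $G_l(z)$ are integrable, there is a measurable partition $(A_l)$ of $\mathbb R^M$ with $\mathbb E[\sum_l\rho_lG_l]=\mathbb E[\sum_l\mathbb I_{A_l}G_l]$. Applying this to the integrands of (13) completes (i).

For (ii), keep the utilities and the conditional distributions given $z$ for each sign pattern. By the strong law of large numbers, the finitely many strict inequalities hold under the empirical distribution for all large $R$. The mixing principle applies again. □

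**Proof of Proposition 3.** Fix an investor $(f,y)$ and put $m:=f(y)$. We have $\mu=\mathbb E[(1-m)e]$, $(1-m)_+\le1$ and $\mathbb E[(1-m)_+]=\mathbb E[(m-1)_+]$. The choice of $T$ therefore gives

$$\mathbb E[(m-1)_+\zeta]\ge\mu/2. \tag{15}$$

In particular, $m$ is not constant, so $f(y_*)=1$ for some $y_*$. Put $G:=(y-y_*)_+$ and $\ell:=(y_*-y)_+$. By (3),

$$\mathbb E[y]=\mathbb E[(1-m)_+G]+\mathbb E[(m-1)_+\ell]=:P_++P_-.$$

By (15), $\mathbb E[(1-m)_+]\ge\mu/(2D)\ge\kappa$. Chebyshev's association inequality gives $P_+\ge\kappa\mathbb E[G]$.

We claim that $P_-\ge\kappa\ell_1$, where $\ell_1:=\mathbb E_1[\ell]$. Assume that $\ell_1>0$. If $f(y_*-\ell_1)\ge K$, apply Jensen's inequality in scenario 1 to the convex function $t\mapsto t(f(y_*-t)-1)$, $t\ge0$. This gives $P_-\ge p_1(K-1)\ell_1$.

Otherwise, consider the event $\ell/\ell_1<\zeta/D$. On this event, $\ell<\ell_1$, and (2) gives $\max\{m,1\}^{1/k}\le1+K^{1/k}\zeta/D$. By (8), the event contributes at most $\mu/4$ to (15). Its complement contributes at most $DP_-/\ell_1$. Hence $P_-\ge\mu\ell_1/(4D)$, which proves the claim.

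Thus $\mathbb E[y]\ge\kappa(\mathbb E[G]+\ell_1)\ge\kappa(\mathbb E[y]-\mathbb E_1[y])$. Sum over investors. □

**Proof of Theorem 3.** All constants below depend only on $N,\nu,C,\varepsilon$. A bar denotes a sample mean, and $p_r=1/R$. Let $e:=\mathbb E[z]'z/\|\mathbb E[z]\|$. Choose $T$ with $\mathbb E[(\|z\|-T)_+]\le1/(8C)$, and put $\zeta=|e|+T$. With probability tending to one,

$$\bar e\ge1/(2C),\qquad\overline{(|e|-T)_+}\le\bar e/2,\qquad\bar\zeta\le C_1,\qquad\bar x<\gamma,$$

whichever $\gamma>\mathbb E[x]$ is used.

Put $D=C_2R^{1/\nu}$. For suitable constants and large $R$, the following hold jointly with probability at least $1-\varepsilon$:

$$\max_r\zeta_r\le D,\qquad\overline{\zeta^{k+1}}\le C_3R^{(k+1)/\nu-1},\qquad x_1\le-c_1R^{1/\nu}.$$

The first follows from a union bound. The second follows from Markov's inequality and $\mathbb E[\zeta^{k+1}\mathbb I(\zeta\le D)]=O(D^{k+1-\nu})$, which uses $\nu<k+1$. The third fails with probability at most $\exp(-c_1^{-\nu}/C)$.

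Take $K=c_2R^{1-1/\nu}$. For every $\delta>0$, there is a $C_\delta$ with $(1+t)^k-1\le\delta+C_\delta t^k$ for all $t\ge0$. The left side of (8) is thus at most

$$\delta C_1+C_\delta KD^{-k}\,\overline{\zeta^{k+1}}\le\delta C_1+C_\delta c_2C_2^{-k}C_3.$$

Choose $\delta$, and then $c_2$, to make this at most $1/(8C)$. For large $R$, Proposition 3 applies with $\kappa\ge c_3R^{-1/\nu}$.

If the sample market is supportable, then $\bar x\ge0$, as in the necessity part of Theorem 2. Proposition 3 then gives $\bar x\ge\kappa|x_1|\ge c_1c_3$. With $\gamma:=c_1c_3$, this contradicts $\bar x<\gamma$. □

## Appendix B: Optimization problems

The tranches with a given threshold form a convex set. One weighted tranche per threshold therefore suffices in (6). Absorbing the weights into the variables, we obtain

$$
\begin{aligned}
\theta_N^\varepsilon(x)=\sup\ \ &b+\sum_{\lambda\in\Lambda}\lambda\sum_{r=1}^Rp_rv_{\lambda,r}\\
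\text{s.t.}\ \ &b+\sum_{\lambda\in\Lambda}a_{\lambda,r}\le x_r&&\forall r;\\
&\sum_{r}p_rm_{\lambda,r}=\tau_\lambda,\qquad\sum_{r}p_rm_{\lambda,r}z_r=0,\qquad\tau_\lambda>0&&\forall\lambda;\\
&\lambda s_{\lambda,r}\le m_{\lambda,r},\qquad(s_{\lambda,r},a_{\lambda,r},v_{\lambda,r})\in\tau_\lambda\mathcal T_N&&\forall\lambda,r.
\end{aligned}
$$

The program has $O(R|\Lambda|)$ variables. For $N=2$, the last constraint reads $0\le v\le s\le\tau$ and $a=\tau-s+v$. Allowing $\tau=0$ leaves the value unchanged and gives an LP.

For $N\ge3$, the last constraint reads $0<s\le\tau$, $a\ge\tau g_N(s/\tau)$ and $0\le v\le s\,g_N(s/\tau)$. These constraints are convex, since they are defined by perspective functions. For $N=3$, the only non-linear one is the rotated quadratic cone constraint $s^2\le\tau(s-v)$.

With $t$ as in Proposition 2, the market is supportable if $\theta_N^\varepsilon(x)>0$. It is not supportable if $(1-t)\theta_N^\varepsilon(x)+t\,\mathbb E[x]<0$.
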